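# Levels of Perfect Proportionality in Interval Committee Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

A size-$k$ committee has perfect proportionality degree if every $\ell$-cohesive group of voters has average satisfaction at least $\ell$. Such committees may fail to exist, even for candidate interval and voter interval preferences. We ask at which cohesiveness levels $\ell$ the failure can occur. In unrestricted elections it can occur at every level below $k$. We show that in interval elections, when each level is considered on its own, it can occur at only $\Theta(k^{2/3})$ levels. Further, in such elections a single committee can meet the demands of all the levels above $k/2$. If we start at $(k+\sqrt k)/2$ instead, then the committee can also keep the usual guarantee of $\ell-1$ at all the other levels, and this threshold is optimal up to $O(\sqrt k)$. These committees can be computed in polynomial time.

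## 1 Introduction

Suppose that a town elects a council of 100 members, that its voters are ordered from left to right, and that each candidate is approved by a range of this order. If 40% of the voters agree on 40 candidates, then they may demand to approve 40 councillors on average. Similarly, 33% of the voters who agree on 33 candidates may demand 33. The two demands look alike. Yet, as we will see, some council always meets all the demands of the first kind, whereas for the second kind there may be no such council.

In general, we have $n$ voters and we choose $k$ candidates. A group of at least $\ell n/k$ voters who agree on $\ell$ candidates is called $\ell$-cohesive (Aziz et al., 2017). A committee has *proportionality degree* (PD) $f$ if the members of each such group approve, on average, at least $f(\ell)$ of its members (Sánchez-Fernández et al., 2017; Aziz et al., 2018; Skowron, 2021). Proportional Approval Voting (PAV) guarantees $f(\ell)=\ell-1$, and no larger bound holds for all committee sizes (Skowron et al., 2017; Aziz et al., 2018). The *perfect* PD, $f(\ell)=\ell$, is also known as average justified representation. Han et al. (2025) studied how likely it is to be attainable, and Ai and Tao (2026) showed that deciding its attainability is $\Sigma_2^p$-complete.

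One could hope for more in the candidate interval (CI) and voter interval (VI) domains of Elkind and Lackner (2015). Indeed, these domains help with computing Thiele rules (Peters, 2018; Manurangsi and Sornat, 2026; Avramidis et al., 2026a). They have also been studied in the context of the core (Pierczyński and Skowron, 2022), individual representation (Brill et al., 2025), and lotteries over committees (Avramidis et al., 2026b). However, Janeczko and Faliszewski (2022) gave an election that is both CI and VI and has no committee with perfect PD. To the best of our knowledge, PAV's guarantee has remained the strongest one known for these domains.

All the cohesive groups in their example have level $\ell=1$. Thus we ask: *At which cohesiveness levels can interval elections guarantee perfect proportionality?* In unrestricted elections this is possible at no level below $k$. In interval elections the answer depends on how close $k$ is to a multiple of $\ell$, or to a sum of the considered levels:

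1. For a single level $\ell<k$, write $k=q\ell+r$ with $1\le r\le \ell$, and let
$$\sigma(\ell)=\frac{r(\ell-r)}{\ell\, q(q+1)}.$$
If $\sigma(\ell)\ge1$, then some committee gives all the $\ell$-cohesive groups average satisfaction at least $\ell$. If $\ell<k/2$ and $\sigma(\ell)<1/6$, then there may be no such committee. Consequently, only $\Theta(k^{2/3})$ levels can fail. On the other hand, for $\ell=o(k^{2/3})$ the best possible guarantee is $\ell-1+o(1)$.

2. A single committee is perfect at all the levels $\ell>k/2$. Another one is perfect at all the levels $\ell\ge(k+\sqrt k)/2$ and has PD at least $\ell-1$ everywhere. Such an upgrade of PAV's guarantee is impossible at every level $\ell\le(k-3)/2$.

3. Let $P\subseteq(0,1]$ be a finite union of closed intervals, and let $k$ be large enough. A single committee can be perfect at all the levels with $\ell/k\in P$ if $1$ is not a sum of two or more members of $P$. This cannot be guaranteed if $1$ is a sum of two or more interior points of $P$.

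Our positive results hold for all elections with balanced approval matrices, which include the CI and VI ones, and come with polynomial-time algorithms. Our negative results use elections that are both CI and VI.

## 2 Preliminaries

For an integer $t$, let $[t]=\{1,\dots,t\}$. An election $E=(C,V)$ has a set $C$ of candidates and a collection $V$ of $n$ voters. We write $A(v)$ for the candidates approved by voter $v$, and $A(c)$ for the voters who approve candidate $c$. A committee is a size-$k$ subset of $C$, and we always assume that $|C|\ge k$.

**Proportionality Degree.** For a level $\ell\in[k]$, a group $X$ of voters is *$\ell$-cohesive* if $|X|\ge \ell n/k$ and at least $\ell$ candidates are approved by all its members. Its average satisfaction with a committee $W$ is
$$\mathrm{sat}(X)=\frac1{|X|}\sum_{v\in X}|A(v)\cap W|.$$
The committee has PD $f$ if $\mathrm{sat}(X)\ge f(\ell)$ for each $\ell\in[k]$ and each $\ell$-cohesive $X$. It is *perfect at level $\ell$* if $\mathrm{sat}(X)\ge\ell$ for each $\ell$-cohesive $X$. If $\mathrm{sat}(X)>\ell-1$ for all $\ell$ and all $\ell$-cohesive $X$, then each such group has a voter who approves at least $\ell$ committee members. That is, the committee provides *extended justified representation* (EJR).

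The following simple observation is our point of reference.

**Proposition 2.1.** *For every $\ell<k$ there is an election where no committee is perfect at level $\ell$.*

*Proof.* Take $2k$ parties, each with $\ell$ candidates. For each set of $2\ell$ parties, form one voter who approves exactly their candidates. The supporters of each party form an $\ell$-cohesive group. Every committee omits some party altogether, and the supporters of this party have average satisfaction $k\cdot\frac{2\ell-1}{2k-1}<\ell$. ∎

**Structured Preferences.** An election is CI if its candidates can be ordered so that every $A(v)$ is an interval. It is VI if its voters can be ordered so that every $A(c)$ is an interval. A 0/1 matrix is *balanced* if it has no square submatrix of odd order with exactly two ones in each row and in each column. An election is balanced if its candidate–voter approval matrix is. CI and VI elections are balanced because their matrices are totally unimodular (see Schrijver, 1986). Submatrices of balanced matrices are balanced, and we use one classic result about them.

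**Theorem 2.2** (Berge, 1972; Fulkerson et al., 1974). *If $M$ is a balanced matrix without zero rows, then all the vertices of the polyhedron $\{y\ge0 : My\ge\mathbf 1\}$ are 0/1 vectors.*

**Safe Levels.** Fix a class $\mathcal D$ of balanced elections that contains all those that are both CI and VI. For example, $\mathcal D$ may be the CI domain or the VI domain. None of our statements depends on this choice.

**Definition 1.** A set $L\subseteq[k]$ is *safe* if every election from $\mathcal D$ has a committee that is perfect at all the levels from $L$. Otherwise it is *unsafe*. A level $\ell$ is safe if $\{\ell\}$ is.

For $\ell<k$ we define $q$, $r$, and $\sigma(\ell)$ as in the introduction. The levels with a given value of $q$, i.e., those with $k/(q+1)\le\ell<k/q$, form the *$q$-th band*. For a real $x$, let $\psi_\ell(x)=\rho(\ell-\rho)/\ell$, where $\rho=x\bmod\ell$. The function $\psi_\ell$ is $\ell$-periodic, $1$-Lipschitz, and at most $\ell/4$. We have $\psi_\ell(k)=q(q+1)\sigma(\ell)$.

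**Thiele Rules.** Given weights $w\colon[k+1]\to\mathbb Q_{\ge0}$, the score of a set $S$ of at most $k+1$ candidates is
$$\mathrm{sc}(S)=\sum_{v\in V}\sum_{j=1}^{|A(v)\cap S|}w(j).$$
PAV maximizes this score for $w(j)=1/j$. A committee is *$\varepsilon$-locally optimal* if no swap of a member for a nonmember increases its score by more than $\varepsilon$. For $\varepsilon=0$ we call it locally optimal.

## 3 Finding Committees That Are Perfect at Given Levels

Our committees are local optima of Thiele rules. We analyze them using the swap argument that Aziz et al. (2017, 2018) applied to PAV and that Skowron (2021) extended to convex weights. This argument bounds the smallest marginal contribution of a candidate by the average one. For balanced elections we replace the averaging with Theorem 2.2, which gives the bound that we need for many more weight functions.

### 3.1 Admissible Weights

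The next condition resembles the definition of dual feasible functions in bin packing (see Fekete and Schepers, 2001).

**Definition 2.** Weights $w$ are *admissible* if for every sequence $j_1,\dots,j_t\in[k+1]$ such that all $w(j_i)$ are positive and $j_1+\dots+j_t\ge k+1$, we have $\sum_{i=1}^t 1/w(j_i)\ge k$.

**Lemma 3.1.** *Let $E$ be a balanced election, let $w$ be admissible, and let $W$ be an $\varepsilon$-locally optimal committee. Let $X$ be a group of at least $\ell n/k$ voters who all approve some candidate $c\notin W$. If $w(j)\ge\alpha-\beta j$ for all $j\in[k+1]$, then*
$$\alpha-\beta\,(\mathrm{sat}(X)+1)\le 1/\ell+\varepsilon .$$

*Proof.* Let $U=W\cup\{c\}$ and $u_v=|A(v)\cap U|$. For each $d\in U$, let
$$\Delta(d)=\mathrm{sc}(U)-\mathrm{sc}(U\setminus\{d\})=\sum_{v\in A(d)}w(u_v),$$
and let $\Delta$ be the smallest of these values. By the choice of $W$, we have $\Delta(c)\le\Delta+\varepsilon$.

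We claim that $\Delta\le n/k$. We may assume that $\Delta>0$. Let $V'$ consist of the voters with $u_v\ge1$ and $w(u_v)>0$, and let $M$ be the approval matrix with rows $U$ and columns $V'$. The vector given by $y_v=w(u_v)/\Delta$ satisfies $My\ge\mathbf 1$. If we give each voter $v\in V'$ cost $1/w(u_v)$, then the cost of $y$ is $|V'|/\Delta\le n/\Delta$.

By Theorem 2.2, there is a set $T\subseteq V'$ of cost at most $n/\Delta$ such that each member of $U$ is approved by some voter from $T$. Hence $\sum_{v\in T}u_v\ge|U|=k+1$. As $w$ is admissible, the cost of $T$ is at least $k$. This proves the claim.

For each $v\in X$ we have $u_v=|A(v)\cap W|+1$. Thus
$$|X|\big(\alpha-\beta(\mathrm{sat}(X)+1)\big)\le\Delta(c)\le n/k+\varepsilon .$$
It remains to divide by $|X|$, which is at least $\ell n/k$ and at least $1$. ∎

### 3.2 Linear Weights

For $q\in[k]$, we define
$$w_q(j)=\frac1k\cdot\max\Big\{0,\ 2q+1-\frac{q(q+1)\,j}{k+1}\Big\}.$$
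Up to scaling, this is the line that meets the PAV curve $1/j$ at $j=\frac{k+1}{q+1}$ and at $j=\frac{k+1}{q}$.

**Theorem 3.2.** *A locally optimal committee for $w_q$ can be computed in polynomial time. If the election is balanced, then such a committee gives each $\ell$-cohesive group, $\ell\in[k]$, average satisfaction at least*
$$\min\Big\{\ell,\ \frac{(k+1)(2q+1-k/\ell)}{q(q+1)}-1\Big\}.$$
*For $\ell$ in the $q$-th band, the second term equals $(1+1/k)(\ell+\sigma(\ell))-1$.*

*Proof.* The scores of committees are multiples of $\frac1{k(k+1)}$ between $0$ and $(2q+1)n$. So every sequence of improving swaps has polynomial length.

Next we show that $w_q$ is admissible. Let $j_1,\dots,j_t$ be as in Definition 2. Since $t$ and $q$ are integers, we have $(t-q)(t-q-1)\ge0$. Consequently,
$$k\sum_{i=1}^t w_q(j_i)\le(2q+1)t-q(q+1)\le t^2 .$$
By the Cauchy–Schwarz inequality, $\sum_i1/w_q(j_i)\ge t^2/\sum_i w_q(j_i)\ge k$.

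Let $X$ be an $\ell$-cohesive group. If the committee includes all the commonly approved candidates of $X$, then $\mathrm{sat}(X)\ge\ell$. Otherwise, Lemma 3.1 gives
$$2q+1-\frac{q(q+1)}{k+1}(\mathrm{sat}(X)+1)\le\frac k\ell,$$
which is the desired bound. Finally, for $k=q\ell+r$ we have
$$k\Big(2q+1-\frac k\ell\Big)=\frac{(q\ell+r)((q+1)\ell-r)}{\ell}=q(q+1)(\ell+\sigma(\ell)).\qquad ∎$$

**Corollary 3.3.** *The following sets are safe:*

1. *for each $q$, the set of all levels in the $q$-th band with $\sigma(\ell)\ge1$;*
2. *the set of all levels $\ell>k/2$.*

*Proof.* The first claim is immediate. For the second one, we take $q=1$ and note that
$$\frac{(k+1)(3-k/\ell)}2-1-\ell=\frac{(k-\ell)(2\ell-k-1)}{2\ell}.$$
This is nonnegative whenever $(k+1)/2\le\ell\le k$. ∎

In other words, in balanced elections the Thiele rule with weights $3k+1,\,3k-1,\,3k-3,\dots$ is perfect at all the majority levels. As another example, for $k=100$ Theorem 3.2 shows that $w_2$ is perfect at levels $35,\dots,48$.

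### 3.3 General PD Functions

Linear weights focus on a single band. To handle arbitrary PD functions, we take the upper envelope of several lines. We define the *excess* of $f$ at level $\ell$ as $e(\ell)=f(\ell)-(\ell-1)$.

**Theorem 3.4.** *Let $f\colon[k]\to\mathbb Q$ satisfy $0\le f(\ell)\le\ell$. Suppose that for every nonempty sequence $\ell_1,\dots,\ell_t$ of levels at which $f$ is positive (with repetitions allowed), we have*
$$\sum_{i=1}^t e(\ell_i)\ \le\ 1+\frac1k\Big(k-\sum_{i=1}^t\ell_i\Big)^2. \tag{1}$$
*Then every balanced election has a committee with PD $f$. A committee with PD $f-\varepsilon$ can be computed in time polynomial in the input size and $1/\varepsilon$. If $f$ is integer-valued, then a committee with PD $f$ can be computed in polynomial time.*

*Proof.* Let $w(j)$ be the maximum of $0$ and of the values
$$\frac{2\ell+e(\ell)-j}{\ell^2},\qquad\text{over all $\ell$ with }f(\ell)>0 .$$
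We first show that $w$ is admissible. Let $j_1,\dots,j_t$ be as in Definition 2, and let $\ell_i$ be a level that attains the maximum for $j_i$. Then $j_i=2\ell_i+e(\ell_i)-\ell_i^2w(j_i)$.

Put $N=\sum_i\ell_i$ and $B=\sum_i1/w(j_i)$. The Cauchy–Schwarz inequality gives $\sum_i\ell_i^2w(j_i)\ge N^2/B$. Using (1), we get
$$k+1\le\sum_i j_i\le 2N+1+\frac{(k-N)^2}k-\frac{N^2}B=k+1+\frac{N^2}k-\frac{N^2}B .$$
Hence $B\ge k$, as required.

Let $W$ be $(\varepsilon/k^2)$-locally optimal, and let $X$ be an $\ell$-cohesive group with $f(\ell)>0$. If $W$ includes all the commonly approved candidates of $X$, then $\mathrm{sat}(X)\ge\ell\ge f(\ell)$. Otherwise, Lemma 3.1 gives
$$\frac{\ell+f(\ell)-\mathrm{sat}(X)}{\ell^2}\le\frac1\ell+\frac{\varepsilon}{k^2},$$
so $\mathrm{sat}(X)\ge f(\ell)-\varepsilon$. In particular, a committee with the highest score has PD $f$.

All the weights are at most $2$, so for $\varepsilon>0$ local search stops after at most $2nk^3/\varepsilon$ swaps. Finally, $\mathrm{sat}(X)$ is a fraction with denominator at most $n$. Thus for integer-valued $f$ it suffices to take $\varepsilon=1/(2n)$. ∎

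**Corollary 3.5.** *Given a balanced election, we can compute in polynomial time a committee that is perfect at all the levels $\ell\ge(k+\sqrt k)/2$ and that, for every $\ell\in[k]$, gives each $\ell$-cohesive group average satisfaction greater than $\ell-1$. In particular, it provides EJR.*

*Proof.* Call a level *high* if it is at least $(k+\sqrt k)/2$. Let $e_1(\ell)$ be $1$ for high levels and $0$ for the others, and let $e_2(\ell)=\ell/k$. We check that both functions satisfy (1) for all sequences of levels.

Consider a sequence with sum $N$ and with $m$ high terms. For $e_1$, the case $m\le1$ is clear. If $m\ge2$, then $N-k\ge m\sqrt k/2$, so the right-hand side of (1) is at least $1+m^2/4\ge m$. For $e_2$, we have $N/k=1+(N-k)/k\le1+(N-k)^2/k$ because $N-k$ is an integer.

Thus (1) also holds for the excess $(1-\eta)e_1+\eta e_2$, where $\eta=1/(2n)$. We apply Theorem 3.4 with this excess and with $\varepsilon=\eta/(2k)$. Each $\ell$-cohesive group $X$ gets $\mathrm{sat}(X)\ge\ell-1+\eta/k-\varepsilon>\ell-1$. If $\ell$ is high, then $\mathrm{sat}(X)\ge\ell-\eta-\varepsilon>\ell-1/n$, and hence $\mathrm{sat}(X)\ge\ell$. ∎

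## 4 Forming Elections Without Such Committees

We now turn to the negative results. We describe our elections by placing *windows* in the segment $[0,k)$. A window is a half-open interval with rational endpoints and positive integer length.

Let $D$ be a common denominator of all the endpoints. We cut $[0,k)$ into $n=kD$ equal cells and form one voter for each cell. For each window of length $\ell$, we form $\ell$ candidates approved exactly by the voters in this window. We also add $k$ candidates whom nobody approves. The voters in a window of length $\ell$ form an $\ell$-cohesive group, and we identify the window with this group.

Such an election is clearly VI. In our constructions no window is properly contained in another one, so sorting the windows by their left endpoints shows that the election is also CI. We arrange the windows into gadgets that occupy disjoint segments. Hence each gadget has to be satisfied using its own candidates.

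### 4.1 Twins

For a small rational $\varepsilon>0$, an *$\ell$-twin* is a segment of length $\ell+\varepsilon$ with two windows of length $\ell$, one at each end.

Let $\tau$ be a positive integer. *To give both windows average satisfaction at least $\tau$, a committee needs at least $\tau+1$ candidates from the twin.* Indeed, with only $\tau$ candidates every voter in the twin would have to approve all of them. However, the first and the last voter approve no common candidate.

This gives a partial converse of Theorem 3.4.

**Theorem 4.1.** *Let $f$ be integer-valued, and let $\ell_1,\dots,\ell_t$ be levels at which $f$ is positive. If*
$$0<k-\sum_{i=1}^t\ell_i<\sum_{i=1}^te(\ell_i),$$
*then there is an election that is both CI and VI and has no committee with PD $f$.*

*Proof.* We place an $\ell_i$-twin for each $i\in[t]$, which is possible for $\varepsilon=1/(2t)$. A committee with PD $f$ would need at least $\sum_i(f(\ell_i)+1)=\sum_i\ell_i+\sum_ie(\ell_i)>k$ members. ∎

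For instance, if $k=100$ then three $33$-twins need $102$ seats, so level $33$ is unsafe. We also find that the threshold in Corollary 3.5 is optimal up to $O(\sqrt k)$.

**Corollary 4.2.** *For each $\ell\le(k-3)/2$ there is an election that is both CI and VI, where no committee with PD $j\mapsto j-1$ is perfect at level $\ell$.*

*Proof.* Let $f(\ell)=\ell$, and let $f(j)=j-1$ for $j\ne\ell$. The function $f$ is positive at the three levels $\ell$, $\ell$, and $k-2\ell-1\ge2$. These levels sum to $k-1$ and have total excess at least $2$, so Theorem 4.1 applies. ∎

### 4.2 Staircases

Twins waste seats, but they fill the whole segment only if $k$ is close to a multiple of $\ell$. To fill the remaining space, we use a gadget in which few seats can be saved.

Let $M=j\ell+\rho$, where $j$ is a positive integer and $0\le\rho<\ell$ is rational. An *$\ell$-staircase* of length $M$ is a translate of the segment $[0,M)$ with windows
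$$I_i=[i\ell,(i+1)\ell)\quad\text{and}\quad J_i=[i\ell+\rho,(i+1)\ell+\rho),\qquad i=0,\dots,j-1.$$

**Lemma 4.3.** *If each window of this staircase has average satisfaction at least $\tau\ge0$, then the committee includes at least $\frac\tau\ell\big(M-\psi_\ell(M)/j\big)$ of the staircase's candidates.*

*Proof.* We give weight $j-i$ to $I_i$ and weight $i+1$ to $J_i$. These weights sum to $j(j+1)$. The windows that contain a point $x\in[0,M)$ have total weight $j$ if $x\bmod\ell<\rho$, and total weight $j+1$ otherwise. The integral of this total weight over any window is $Q=(j+1)\ell-\rho$.

So each selected candidate from the staircase adds $Q/\ell$ to the weighted sum of the windows' average satisfactions. If there are $s$ such candidates, then $sQ/\ell\ge\tau j(j+1)$. Since $MQ=j(j+1)\ell^2+\rho(\ell-\rho)$ and $Q\ge j\ell$, we obtain
$$s\ge\frac\tau\ell\Big(M-\frac{\rho(\ell-\rho)}Q\Big)\ge\frac\tau\ell\Big(M-\frac{\psi_\ell(M)}j\Big).\qquad ∎$$

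**Theorem 4.4.** *If $\ell<k/2$ and $\psi_\ell(k)<\lfloor q^2/4\rfloor$, then level $\ell$ is unsafe. In particular, this holds if $\ell<k/2$ and $\sigma(\ell)<1/6$.*

*Proof.* We have $q\ge2$. Let $p=\lfloor q/2\rfloor$ and $j=\lceil q/2\rceil$, so that $pj=\lfloor q^2/4\rfloor$. We place $p$ $\ell$-twins and one $\ell$-staircase of length
$$M=k-p(\ell+\varepsilon)=j\ell+(r-p\varepsilon).$$
For small $\varepsilon$ we have $0<r-p\varepsilon<\ell$. Further, $\psi_\ell(M)\le\psi_\ell(k)+p\varepsilon$. By Lemma 4.3, a committee that is perfect at level $\ell$ needs at least
$$p(\ell+1)+M-\frac{\psi_\ell(M)}j\ \ge\ k+p-\frac{\psi_\ell(k)}j-2p\varepsilon$$
members. As $\psi_\ell(k)<pj$, this exceeds $k$ for small enough $\varepsilon$.

The second claim follows because $q(q+1)/6\le\lfloor q^2/4\rfloor$ for all $q\ge2$. ∎

In the above election, a committee may miss the target by very little. Next we show that if $\sigma(\ell)$ is small and $q$ is large, then the loss can be close to a whole seat. We use slightly overlapping groups, an idea that goes back to the cyclic example of Skowron et al. (2017) and also drives the example of Janeczko and Faliszewski (2022).

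**Theorem 4.5.** *For each $\ell<k$ there is an election that is both CI and VI, where every committee leaves some $\ell$-cohesive group with average satisfaction at most $\ell-1+15\sqrt{\sigma(\ell)}+30/q$.*

*Proof.* Let $h=\lceil\sqrt{\psi_\ell(k)}\,\rceil+2$ and $\delta=10h/q$. Since $\psi_\ell(k)\le2q^2\sigma(\ell)$, we have $\delta\le15\sqrt{\sigma(\ell)}+30/q$. So it suffices to prove the bound $\ell-1+\delta$. If $\delta\ge1$, then an election with a single window of length $\ell$ works. Thus we assume that $\delta<1$, i.e., that $q>10h$.

A *pair* is a segment of length $2\ell-\delta$ with two windows of length $\ell$, one at each end. If a committee omits a candidate of one of these windows, then this window has average satisfaction at most $\ell-1+\ell\cdot\delta/\ell=\ell-1+\delta$. So, to exceed this value in both windows, we need all $2\ell$ candidates of the pair.

Let $p$ be the largest integer such that $M=k-p(2\ell-\delta)$ is at least $h\ell$. We place $p$ pairs and one $\ell$-staircase of length $M$. We have $M<(h+2)\ell\le2h\ell$ and $k>q\ell$. Hence $p>(q-2h)/2>0.4q$, and so $p\delta>4h$. We also have
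$$\lfloor M/\ell\rfloor\ge h\ge2\quad\text{and}\quad\psi_\ell(M)\le\psi_\ell(k)+p\delta\le(h-2)^2+p\delta .$$

Suppose that some committee gives every window more than $\ell-1+\delta$. By Lemma 4.3 with $\tau=\ell-1$, its size is at least
$$2p\ell+M-\frac M\ell-\frac{\psi_\ell(M)}h\ \ge\ k+p\delta-(h+2)-(h-2)-\frac{p\delta}2\ =\ k+\frac{p\delta}2-2h .$$
This is greater than $k$, a contradiction. ∎

## 5 Counting and Combining Safe Levels

We can now answer our main question. We start with individual levels.

**Theorem 5.1.** *All the levels $\ell\le k^{2/3}-k^{1/3}$ are unsafe, and there are at most $3k^{2/3}+4k^{1/3}$ unsafe levels altogether. For $\ell=o(k^{2/3})$, the best average satisfaction that can be guaranteed to all the $\ell$-cohesive groups in elections from $\mathcal D$ is $\ell-1+o(1)$.*

*Proof.* Let $x=k^{1/3}$. If $\ell\le x^2-x$, then $q\ge k/\ell-1>x$. Thus $q\ge2$, that is, $\ell<k/2$, and
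$$\psi_\ell(k)\le\ell/4<(q^2-1)/4\le\lfloor q^2/4\rfloor.$$
By Theorem 4.4, level $\ell$ is unsafe.

For the upper bound, note that level $k$ is safe by Corollary 3.3. By the same corollary, an unsafe level in the $q$-th band has $\sigma(\ell)<1$. So it satisfies
$$\min\{r,\ell-r\}\le2\psi_\ell(k)<2q(q+1).$$
Since $r=k-q\ell$ and $\ell-r=(q+1)\ell-k$, this means that
$$\frac kq-2(q+1)<\ell<\frac kq\qquad\text{or}\qquad\frac k{q+1}\le\ell<\frac k{q+1}+2q .$$
Hence the $q$-th band has at most $4q+2$ unsafe levels. Levels above $x^2$ belong to bands with $q<x$. Altogether, there are at most $x^2+\sum_{1\le q<x}(4q+2)\le3x^2+4x$ unsafe levels.

Finally, if $\ell=o(k^{2/3})$, then $q\to\infty$ and $\sigma(\ell)\le\ell/(4q^2)\to0$. The last claim follows from Theorems 3.2 and 4.5. ∎

So almost every level is safe on its own. Whether several levels are safe together depends on their sums.

**Theorem 5.2.** *Let $L\subseteq[k]$. The sequences below consist of members of $L$, with repetitions allowed.*

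1. *If $|k-(\ell_1+\dots+\ell_t)|\ge\sqrt{(t-1)k}$ for every sequence with $t\ge2$, then $L$ is safe, and an appropriate committee can be computed in polynomial time.*
2. *If $k-t<\ell_1+\dots+\ell_t<k$ for some sequence, then $L$ is unsafe.*

*Proof.* Let $f(\ell)=\ell$ for $\ell\in L$, and let $f(\ell)=0$ otherwise. Each member of $L$ has excess $1$. The two claims are Theorems 3.4 and 4.1 for this function. ∎

**Corollary 5.3.** *For $k\ge2$, the largest safe set has at least $\lceil k/2\rceil$ and at most $\lfloor k/2\rfloor+1$ members.*

*Proof.* The lower bound follows from Corollary 3.3. By Theorem 5.2, no two members of a safe set, equal or not, sum to $k-1$. So a safe set has at most $\lfloor(k-2)/2\rfloor$ members in $[k-2]$, and at most two others. ∎

In particular, for odd $k$ the majority levels form a largest safe set. If we describe the groups by their shares of the electorate, then the two parts of Theorem 5.2 match, except for boundary cases.

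**Corollary 5.4.** *Let $P\subseteq(0,1]$ be a finite union of closed intervals, and let $L_k=\{\ell\in[k]:\ell/k\in P\}$. The sums below may have repeated terms.*

1. *If $1$ is not a sum of two or more members of $P$, then $L_k$ is safe for all large enough $k$.*
2. *If $1$ is a sum of two or more interior points of $P$, then $L_k$ is unsafe for all large enough $k$.*

*Proof.* For the first claim, we may assume that $P$ is nonempty, and we let $a=\min P>0$. Consider $t\ge2$ members of $L_k$ with sum $N$.

The sums of at least two and at most $2/a$ members of $P$ form a compact set. By assumption, this set is at some distance $\delta>0$ from $1$. So for $t\le2/a$ we have $|k-N|\ge\delta k$. For $t>2/a$ we have $N\ge tak>2k$, and thus $N-k\ge tak/2$. In both cases $|k-N|\ge\sqrt{tk}$ once $k$ exceeds a constant that depends only on $P$. The claim follows from Theorem 5.2.

For the second claim, let $1=p_1+\dots+p_t$, where $t\ge2$ and each $p_i$ is an interior point of $P$. Let $\ell_i=\lfloor p_ik\rfloor$ for $i<t$, and choose $\ell_t$ so that $\ell_1+\dots+\ell_t=k-1$. Each $\ell_i$ is within $t$ of $p_ik$, so for large $k$ it belongs to $L_k$. Again, we apply Theorem 5.2. ∎

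**Example 1.** Let $P=[0.34,0.49]\cup[0.67,1]$. Two members of the first interval sum to at most $0.98$. Every other sum of two or more members of $P$ is at least $1.01$. So, for large $k$, every CI or VI election has a committee that is perfect at all the levels with $\ell/k\in P$. This is no longer true if we replace $0.67$ with $0.65$, because $0.345+0.655=1$.

## 6 Conclusions and Future Work

We have shown that interval preferences improve the attainable proportionality degree, but that the improvement is substantial only for groups that deserve $\Omega(k^{2/3})$ seats. Considered one at a time, all but $\Theta(k^{2/3})$ levels can be served perfectly, and a single committee can serve all the majority levels.

Our results leave two gaps. First, we do not fully classify the individual levels with $1/6\le\sigma(\ell)<1$. Second, we locate the lowest threshold above which PAV's guarantee can be upgraded to a perfect one only between $(k-3)/2$ and $(k+\sqrt k)/2$. Closing these gaps is a natural direction for future work.
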